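# Minimax Topic Estimation from Corpus-Level Word Counts under Heavy-Tailed Document Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Latent Dirichlet Allocation (LDA) model with regularly varying document lengths, the total word counts of a corpus have the same tail index $\iota$ and the same angular measure as the counts of one document. We determine how far this observation of Cirkovic and Wang can be used for inference. Suppose that only the totals of $n$ independent corpora are recorded, each corpus having $D$ documents, with $D$ large. Fix the vocabulary and a number $K\ge3$ of well-conditioned topics, and let the Dirichlet parameters range over $[\kappa,1/\kappa]$ with $\kappa<1/3$. We show that the minimax error for the topic matrix has order $\min\{1,(nJ_D)^{-1/2}\}$. For Pareto-type lengths, $1/J_D$ has order $1$ if $\iota<2$, $\log D\log\log D$ if $\iota=2$, $D^{\iota/2-1}(\log D)^{\iota/2}$ if $2<\iota<4$, and $D$ if $\iota\ge4$. The lower bound holds near every positive topic matrix of full rank when all Dirichlet parameters exceed 2. For arbitrary Dirichlet parameters and $\iota>2$, it holds up to a factor $\sqrt{\log D}$. A tensor method, applied to corpora selected by their total length, attains the rate.

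## 1 Introduction

Word counts are often published only in aggregate, as totals by day, outlet or region, with no record of document boundaries. At first sight such totals say little about topics. A sum of many documents is typically close to Gaussian, and the first two moments of LDA determine the topics only up to a rotation. Cirkovic and Wang [8] found a reason to expect more. If document lengths are regularly varying with index $\iota$, the word counts of a document are multivariate regularly varying, and their angular measure identifies the topics. The total of $D$ documents inherits both the index and the angular measure, as part of a hierarchy of power laws. That statement concerns the far tail for fixed $D$, however, and the estimator of [8] is analyzed only for individual documents.

In this paper we find the statistical limits of the hierarchy as $D$ grows. We observe $n$ independent totals of $D$ documents each. For a fixed vocabulary, $K\ge3$ well-conditioned topics and Dirichlet parameters in $[\kappa,1/\kappa]$, $\kappa<1/3$, we obtain the minimax rate up to constants, for all $n$ and all large $D$. When $\mathbb P(N>x)\sim c_Fx^{-\iota}$ for the document length $N$, the answer is as follows.

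| Tail index | Totals needed for small error $\varepsilon$, up to constants |
|---|---|
| $0<\iota<2$ | $\varepsilon^{-2}$ |
| $\iota=2$ | $\varepsilon^{-2}\log D\,\log\log D$ |
| $2<\iota<4$ | $\varepsilon^{-2}D^{\iota/2-1}(\log D)^{\iota/2}$ |
| $\iota\ge4$ | $\varepsilon^{-2}D$ |

Below index 2, the number of observations needed does not grow with the amount of aggregation. From index 4 onward, the tail has no effect on the rate. The twenty newsgroups estimate $\hat\iota=1.55$ of [8] falls in the first regime, and the simulations there use the critical value $\iota=2$.

The rates for topic models that we know of assume that documents are observed individually [5, 9, 13, 18, 19, 23]. In that setting the moment method of Anandkumar et al. [1, 2] already attains the parametric rate for full-rank topics, with no tail assumption. Under aggregation, by contrast, the tail index changes the minimax rate by a power of $D$.

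Our problem is also a form of decompounding [7, 17]. Duval and Hoffmann [11] and Duval [10] studied the loss of information when a finite-variance compound Poisson process is sampled at long intervals. The barrier $n\asymp D$ in the last row of the table is the analogue of the one in [10]. The closest probabilistic result is due to Bobkov, Chistyakov and Götze [6]. For a sum of $D$ variables with a density of finite entropy and $s$ moments, they bound the entropic distance to normality by $O(1/D)$ if $s\ge4$ and by $o((D\log D)^{1-s/2})$ if $2\le s<4$. The threshold 4 and the cutoff $\sqrt{D\log D}$ appear in their work. A minimax rate needs a different quantity, the Fisher information along a family of lattice laws, together with a matching estimator. We supply both, including the cases of infinite variance.

Section 2 presents the model. Section 3 states the minimax rate and the lower bound, and Section 4 constructs the estimator. Section 5 lists what remains open. The proofs are in Appendix A.

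## 2 Topic models for aggregated counts

Fix integers $W\ge K\ge3$. The columns $\phi_1,\dots,\phi_K$ of the topic matrix $\Phi$ are probability vectors on $W$ words. A document has a length $N\ge1$ with distribution $F$ and, independently, proportions $\theta\sim\text{Dirichlet}(\alpha_1,\dots,\alpha_K)$. Its count vector is
$$Y\mid N,\theta\sim\text{Multinomial}(N,p),\qquad p=\Phi\theta .$$
A corpus consists of $D$ independent documents, and its total is $S=Y_1+\dots+Y_D$. We observe independent copies $S_1,\dots,S_n$ of $S$. The number $D$ is known, but the individual lengths are not observed.

Write $\alpha_0=\sum_k\alpha_k$, $\bar\alpha=\alpha/\alpha_0$, $M=\mathbb Ep$ and $\Gamma_r=\mathbb E(p-M)^{\otimes r}$. For $0<\kappa<1/3$, the parameter class and the loss are
$$\mathcal P_\kappa=\{(\alpha,\Phi):\ \kappa\le\alpha_k\le1/\kappa,\ \sigma_K(\Phi)\ge\kappa\},\qquad 
\mathcal L(\hat\Phi,\Phi)=\min_{\tau}\max_k\|\hat\phi_{\tau(k)}-\phi_k\|_2 .$$
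Here $\sigma_K$ is the smallest singular value and $\tau$ ranges over permutations. We write $(x)_r=x(x-1)\cdots(x-r+1)$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $D$.

## 3 Information in aggregated word frequencies

### 3.1 Background on regular variation

Throughout, $\bar F(x)=\mathbb P(N>x)$ is regularly varying with index $-\iota<0$. **When $\iota=2$ we assume in addition that $\bar F(x)\sim c_Fx^{-2}$.** Let $b=(1/\bar F)^{\leftarrow}$ and define
$$(a_D,\ell_D)=\begin{cases}(b(D),\ 1),&\iota<2,\\ (\sqrt{D\log D},\ \log\log D),&\iota=2,\\ (\sqrt D,\ \log D),&\iota>2,\end{cases}
\qquad u_D=a_D\sqrt{\ell_D},\qquad J_D=\frac1D+D\bar F(u_D).$$
Informally, $a_D$ is the typical fluctuation of the total length, and $u_D$ is the length at which a single document stands out from that fluctuation.

We use the following consequences of Karamata's theorem [20]. For $x\ge1$,
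$$\mathbb E\min(N,x)^r\le C_rx^r\bar F(x)\quad(r>\iota),\qquad \mathbb E[N^r;N>x]\le C_rx^r\bar F(x)\quad(r<\iota).\tag{1}$$
Also $\mathbb E\min(N,x)^r\le x^{(r-\iota)_++o(1)}$ as $x\to\infty$, and for every fixed $B\geq1$,
$$D\,\mathbb E\min(N,Bu_D)^2\le C_Ba_D^2.\tag{2}$$

### 3.2 The minimax rate

Put $\varepsilon_{n,D}=\min\{1,(nJ_D)^{-1/2}\}$.

**Theorem 1.** *Fix $W\ge K\ge3$, $\kappa\in(0,1/3)$, a length distribution $F$ as in Section 3.1, and $\delta\in(0,1)$. There are $c,C,D_0$ such that, for all $D\ge D_0$ and $n\ge1$,*
$$\inf_{\hat\Phi}\sup_{\mathcal P_\kappa}\mathbb P\big(\mathcal L(\hat\Phi,\Phi)\ge c\,\varepsilon_{n,D}\big)\ge\frac14,\qquad 
\inf_{\hat\Phi}\sup_{\mathcal P_\kappa}\mathbb P\big(\mathcal L(\hat\Phi,\Phi)>C\varepsilon_{n,D}\big)\le\delta .$$

Substituting a Pareto tail gives the table in Section 1. The term $1/D$ in $J_D$ reflects the skewness left in a nearly Gaussian total. The term $D\bar F(u_D)$ is the expected number of documents that stand out.

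It is not enough to treat each total as a document and estimate the angular measure as in [8]. Suppose that $1<r<\iota$ and $n\le D^{r-1}$. For each $\epsilon>0$ we have $\mathbb P(\|S-\mathbb ES\|>\epsilon D)=o(D^{1-r})$ by [4]. A union bound shows that all $n$ angles $S_i/\mathbf 1'S_i$ converge to $M$, uniformly in probability, as $D\to\infty$. The empirical angular measure then collapses to a point, however many extremes are kept. For every $\iota>1$, this range contains sample sizes that exceed $1/J_D$ by a power of $D$.

### 3.3 A lower bound by rotation of the topics

The lower bound is local, and it allows the estimator to know both $\alpha$ and $F$.

**Theorem 2.** *Fix $W\ge K\ge3$, $F$ as in Section 3.1, and $\alpha$. Let $\Phi_0$ have positive entries and full column rank, and let $\mathcal U$ be a neighborhood of $\Phi_0$. Consider two cases.*

*(a) $\min_k\alpha_k>2$ and $\iota$ is arbitrary. Put $J=J_D$.*

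*(b) $\iota>2$ and $\alpha$ is arbitrary. Put $J=D^{-1}+D\bar F(u_D)\log D$.*

*In either case there are $c,D_0$ such that, for all $D\ge D_0$ and $n\ge1$,*
$$\inf_{\hat\Phi}\sup_{\Phi\in\mathcal U}\mathbb P_{\alpha,\Phi}\Big(\mathcal L(\hat\Phi,\Phi)\ge c\min\{1,(nJ)^{-1/2}\}\Big)\ge\frac14 .$$

Case (b) covers sparse topic proportions. It loses at most a factor $\sqrt{\log D}$ relative to $\varepsilon_{n,D}$, and only a constant when $\iota>4$.

The hard alternatives exploit the familiar rotational ambiguity of second moments [1]. The covariance $\Omega$ of $\theta$ is positive definite on $\mathcal H=\{x\in\mathbb R^K:\mathbf 1'x=0\}$, which has dimension at least two. Choose a skew-symmetric operator $A_0\ne0$ on $\mathcal H$, put $A=\Omega^{1/2}A_0\Omega^{-1/2}$, and let $\Phi_t$ have columns
$$\phi_{t,k}=M+\Phi_0e^{tA}(e_k-\bar\alpha).\tag{3}$$
For small $|t|$ these are probability vectors. The mean and covariance of $\Phi_t\theta$ do not depend on $t$.

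**Proposition 1.** *In either case of Theorem 2, there are $t_0,C,D_0$ such that the Fisher information about $t$ in one total is at most $CJ$, for all $|t|\le t_0$ and $D\ge D_0$.*

For $\iota<2$, the proof uses the randomness of the longest document to hide the rotation of all the others. For $\iota\ge2$, it extracts a Poisson summand from the total and expands the score in Charlier polynomials. Such expansions are a standard tool in moment-matching lower bounds [24].

## 4 Extreme-value estimation of the topic matrix

### 4.1 Moments that remain unbiased after selection

We follow [8] in selecting observations by length. A selected total still contains many ordinary documents, so we need moment identities that hold exactly after selection.

Group the corpora into $n'=\lfloor n/3\rfloor$ *pools* of three. A pool contains $m=3D$ documents. Let $\mathcal N$ be the unobserved multiset of their lengths, and put
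$$T=\sum_dN_d,\qquad \bar N=T/m,\qquad V=\sum_dN_d^2,\qquad H_r=\sum_d(N_d)_r .$$
List the words of the pool as $X_1,\dots,X_T$. For $x\in\mathbb R^W$, define
$$Q_r(x)=\sum_{j_1,\dots,j_r\text{ distinct}}(e_{X_{j_1}}-x)\otimes\dots\otimes(e_{X_{j_r}}-x).$$
This depends only on the pooled counts, so it is observable.

Let $\chi$ be the length of the first corpus in the pool minus $T/3$. Set
$$B_2=\frac{9(m-1)}{2m}\chi^2,\qquad B_3=\frac{27(m-1)(m-2)}{2m^2}\chi^3,$$
$$\hat H_2=B_2+m(\bar N)_2,\qquad \hat H_3=B_3+3(\bar N-1)B_2+m(\bar N)_3 .$$
The coefficients come from the classical moments of sampling without replacement [22].

**Lemma 1.** *For $r=1,2,3$, we have $\mathbb E[Q_r(M)\mid\mathcal N]=H_r\Gamma_r$, where $\Gamma_1=0$, and $\mathbb E[\|Q_r(M)\|_F^2\mid\mathcal N]\le CV^r$. For $r=2,3$, we have $\mathbb E[\hat H_r\mid\mathcal N]=H_r$ and $\mathbb E[\hat H_r^2\mid\mathcal N]\le CV^r$. The constant is universal.*

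Since $T$ is a function of $\mathcal N$, these identities survive any selection based on $T$. Rank the pools by decreasing $T$, breaking ties at random, and let $\mathcal I(k)$ contain those of ranks $k+1,\dots,2k$. Discarding the top $k$ plays the role that damping plays in heavy-tailed independent component analysis [3].

Put $k_0=\lfloor n'/4\rfloor$ and
$$k_1=\begin{cases}\lfloor\beta n'D\bar F(u_D)\rfloor,&\text{if }2\le\iota\le4\text{ and }D\bar F(u_D)\ge1/D,\\ k_0,&\text{otherwise}.\end{cases}$$
Here $\beta>0$ is a sufficiently small constant depending on $F$. We call the first case the *extreme case*. The length distribution enters the estimator only through $k_1$.

Let $\hat M$ be the vector of relative word frequencies in the pools of $\mathcal I(k_0)$ taken together, and let
$$\hat\Gamma_2=\frac{\sum_{i\in\mathcal I(k_0)}Q_{2,i}(\hat M)}{\sum_{i\in\mathcal I(k_0)}\hat H_{2,i}},\qquad 
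\hat\Gamma_3=\frac{\sum_{i\in\mathcal I(k_1)}Q_{3,i}(\hat M)}{\sum_{i\in\mathcal I(k_1)}\hat H_{3,i}}.\tag{4}$$

### 4.2 Tensor decomposition of the estimated moments

The Dirichlet moment identities of [1], recorded as Lemma 2 in [8], hold for arbitrary vectors in place of the topics. Applied to $\phi_k-M$, they give
$$\Gamma_2=\frac{\sum_k\bar\alpha_k(\phi_k-M)^{\otimes2}}{\alpha_0+1},\qquad 
\Gamma_3=\frac{2\sum_k\bar\alpha_k(\phi_k-M)^{\otimes3}}{(\alpha_0+1)(\alpha_0+2)}.\tag{5}$$
With Sym denoting the average over permutations of indices, it follows that
$$\begin{aligned}\sum_k\alpha_k\phi_k^{\otimes2}&=\alpha_0\big[(\alpha_0+1)\Gamma_2+M^{\otimes2}\big],\\
\sum_k\alpha_k\phi_k^{\otimes3}&=\alpha_0\Big[\tfrac{(\alpha_0+1)(\alpha_0+2)}2\Gamma_3+3(\alpha_0+1)\operatorname{Sym}(M\otimes\Gamma_2)+M^{\otimes3}\Big].\end{aligned}\tag{6}$$

To estimate $\alpha_0$, we take the difference of the skewness measures of Mardia [15] and of Móri, Rohatgi and Székely [16]. For a symmetric matrix $B$ and a symmetric tensor $\Gamma$, let $g_w=\sum_{i,j}\Gamma_{ijw}B_{ij}$ and
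$$\operatorname{sk}(B,\Gamma)=\langle\Gamma,\Gamma(B,B,B)\rangle-g'Bg,$$
where $\Gamma(B,B,B)$ is $\Gamma$ multiplied by $B$ along each mode.

**Lemma 2.** *If $\Phi$ has full column rank and $\Gamma_2^+$ is the pseudoinverse of $\Gamma_2$, then*
$$\operatorname{sk}(\Gamma_2^+,\Gamma_3)=4(K-1)(K-2)\frac{\alpha_0+1}{(\alpha_0+2)^2}.\tag{7}$$

**Algorithm 1.**

1. Compute $\hat M,\hat\Gamma_2,\hat\Gamma_3$ as in Section 4.1.
2. Let $\hat B$ be the pseudoinverse of the part of $\hat\Gamma_2$ given by its top $K-1$ eigenpairs. Choose $\hat\alpha_0\in[K\kappa,K/\kappa]$ so that the right side of (7) is closest to $\operatorname{sk}(\hat B,\hat\Gamma_3)$.
3. Substitute the estimates in (6). Apply whitening, the robust tensor power method and projection to the simplex, as in Steps 2–5 of Algorithm 2 in [8].

If a step is undefined, return an arbitrary topic matrix.

**Theorem 3.** *Fix $K\ge3$, $\kappa$, $F$ as in Section 3.1, and $\delta\in(0,1)$. There are $C,D_0$, not depending on $W$, with the following property. Let $D\ge D_0$ and $nJ_D\ge C$, and run Algorithm 1 with $\lceil C\rceil$ restarts and $\lceil C\log n\rceil$ power iterations. For every $(\alpha,\Phi)\in\mathcal P_\kappa$, with probability at least $1-\delta$,*
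$$\|\hat M-M\|_2+\|\hat\Gamma_2-\Gamma_2\|_F\le\frac C{\sqrt n},\qquad \mathcal L(\hat\Phi,\Phi)\le\frac C{\sqrt{nJ_D}} .$$

Thus the first two moments escape the cost of aggregation at every tail index. For $2\le\iota<4$, the third moment is estimated from a vanishing fraction of the pools, all of them unusually long, and this suffices for the minimax rate.

## 5 Conclusion

Corpus totals share the angular measure of a document at every tail index, but their statistical value depends sharply on that index. Over $\mathcal P_\kappa$ and for Pareto-type lengths, aggregation leaves the parametric rate intact exactly when $\iota<2$. The tail improves on the rate $\sqrt{D/n}$ exactly when $\iota<4$.

The lower bound in Theorem 1 is proved at Dirichlet parameters above 2. If some parameter is known to be at most 2, our bounds leave a gap of at most $\sqrt{\log D}$ for $2<\iota\le4$, and we prove no lower bound for $\iota\le2$. The boundary of the topic simplex may carry extra information in that case. We have also not treated $K=2$, a growing number of topics, or a data-driven choice of $k_1$.

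## Appendix A. Supporting technical results

Sections A.1–A.4 prove the lower bound, and Sections A.5–A.7 prove the upper bound. We write $a,u,\ell$ for $a_D,u_D,\ell_D$ and always take $D$ sufficiently large.

### A.1 The score of one document

Since $\Phi_0$ has positive entries, $\Psi=(\Phi_0-\eta M\mathbf 1')/(1-\eta)$ is column stochastic for some $\eta\in(0,1)$. Put
$$\pi=\bar\alpha+(1-\eta)e^{tA}(\theta-\bar\alpha),\qquad \dot\pi=\partial_t\pi=A(\pi-\bar\alpha).$$
Then $\Phi_t\theta=\Psi\pi$. For small $t_0$ and $|t|\le t_0$, all coordinates of $\pi$ are at least $c$. The vector $\dot\pi$ is bounded, lies in $\mathcal H$ and has mean zero.

A word can therefore be generated by drawing a *letter* in $\{1,\dots,K\}$ from $\pi$, and then a word from the corresponding column of $\Psi$. The second step does not involve $t$, so it suffices to bound the Fisher information of the letter totals. In Sections A.1–A.3, $Y$ and $S$ count letters, and all bounds are uniform in $|t|\le t_0$.

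Let $Y^{(j)}$ denote the counts of a document with $j$ letters, and let $\zeta(Y)=\partial_t\log\mathbb P_t(Y\mid N)$.

**Lemma A.1.** *(i) We have $|\zeta(Y)|\le CN$ and, for every function $g$,*
$$\mathbb E[\zeta(Y)g(Y)\mid N=j]=j\,\mathbb E\sum_w\dot\pi_w\,g(Y^{(j-1)}+e_w).\tag{8}$$
*This vanishes if $g$ is a polynomial of degree at most two.*

*(ii) If $\min_k\alpha_k>2$, then $\mathbb E[\zeta^2\mid N]\le C$ and, for $h\in\mathcal H$,*
$$\Big|\sum_wh_w\,\mathbb Eg(Y^{(j)}+e_w)\Big|\le\frac{C\|h\|}{j+1}\big(\mathbb Eg(Y^{(j+1)})^2\big)^{1/2}.\tag{9}$$

*Proof.* The logarithmic derivative of $\prod_w\pi_w^{y_w}$ is at most $CN$ in absolute value, which bounds $\zeta$. Formula (8) is the product rule applied to $j$ conditionally independent letters. For quadratic $g$, the expectation $\mathbb E[g(Y)\mid N]$ depends only on the first two moments of $\pi$, and these are constant in $t$.

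For (ii), extend the density $f_t$ of $\pi$ by zero to the hyperplane $\bar\alpha+\mathcal H$. It is continuously differentiable. Also $\int\|\nabla f_t\|^2/f_t\le C$, because $x^{\alpha_k-3}$ is integrable at zero. Since $\partial_tf_t(x)=-\nabla f_t(x)\cdot A(x-\bar\alpha)$, the Fisher information of $\pi$ is bounded. Hence so is that of $Y$ given $N$.

Now replace $\pi$ by $\pi+\epsilon h$ and differentiate $\mathbb Eg(Y^{(j+1)})$ at $\epsilon=0$. The product rule gives $(j+1)\sum_wh_w\mathbb Eg(Y^{(j)}+e_w)$. Differentiating the density instead gives
$$-\int h\cdot\nabla f_t(x)\,\mathbb E[g(Y^{(j+1)})\mid\pi=x]\,dx .$$
Cauchy–Schwarz yields (9). ∎

Each probability $\mathbb P_t(S=s)$ is a finite sum, and the support of $S$ does not depend on $t$. The score of the total is
$$\rho(S)=\mathbb E\Big[\sum_d\zeta(Y_d)\,\Big|\,S\Big].$$

### A.2 A Poisson component of the total

Let $n_0$ be the smallest possible length, and let $n_1$ be the greatest common divisor of the differences of possible lengths. Encode a document by
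$$\tilde Y=\big((N-n_0)/n_1,\ Y_{(2)},\dots,Y_{(K)}\big)\in\{0,\dots,N\}^K,$$
where $Y_{(w)}$ is the count of letter $w$. The sum $\sum_d\tilde Y_d$ determines $S$ and is determined by it. The support of $\tilde Y$ contains $0$ and generates $\mathbb Z^K$, and $\mathbb P_t(\tilde Y=0)\ge c$.

**Lemma A.2.** *Let $\iota\ge2$, with $\alpha$ arbitrary. The law of $\tilde Y_2+\dots+\tilde Y_D$ is within $D^{-10}$ in total variation of the law of $Z+R$. Here $Z$ has independent Poisson$(\lambda)$ coordinates with $\lambda\ge ca^2$, and $R$ is a lattice vector independent of $Z$.*

*Proof.* We use a standard splitting argument twice. Suppose that probability laws satisfy $P\ge cP'$. Write $P$ as a mixture and apply the binomial Chernoff bound. This shows that $P^{*j}$ is within $e^{-cj/8}$ in total variation of a law having $P'^{*\lfloor cj/2\rfloor}$ as a convolution factor.

Let $P_\circ$ be the law of $\tilde Y$ when $\pi$ is uniform on a small fixed ball around $\bar\alpha$. The law of $\tilde Y$ dominates $cP_\circ$. Let $\bar y$ be the mean of $P_\circ$, and let $\Xi_j\sim P_\circ^{*j}$.

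The vector $(\Xi_j-j\bar y)/a_j$ has a nondegenerate Gaussian limit. For $\iota>2$ this is the central limit theorem. For $\iota=2$, put $\varpi=(1/n_1,\pi_2,\dots,\pi_K)'$. Then
$$\mathbb E[\tilde Y\tilde Y';N\le x]\sim2c_F\log x\;\mathbb E[\varpi\varpi'],$$
and $\mathbb E[\varpi\varpi']$ is nonsingular. Moreover, $j\bar F(\epsilon a_j)\to0$ for every $\epsilon>0$, and $j\mathbb E[N;N>a_j]=o(a_j)$. So Lindeberg's theorem applies after truncation at $a_j$.

The lattice local limit theorem [21] states that, given such a limit with density $\varphi$ and a support whose differences generate $\mathbb Z^K$,
$$\sup_{x\in\mathbb Z^K}\big|a_j^K\,\mathbb P(\Xi_j=x)-\varphi((x-j\bar y)/a_j)\big|\to0.\tag{10}$$

We extend (10) by chaining. Let $x\in\mathbb Z^K$ and $z=x-j\bar y$, with $\|z\|_\infty\le a_j\log j$. Put $r=1+\lfloor\|z\|_\infty^2/a_j^2\rfloor$ and $\sigma=a_j/\sqrt r$, so that $\|z/r\|_\infty\le\sigma$. Divide the $j$ summands into $r$ nearly equal groups. Since $r\le1+\log^2j$, the normalizing constant of each group has order $\sigma$.

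For $i<r$, require the centered sum of the first $i$ groups to lie within $\sigma$ of $iz/r$ in the maximum norm. Require the full sum to equal $x$. Every centered increment is then at most $3\sigma$, and every intermediate box contains at least $\sigma^K$ lattice points. By (10), for large $j$,
$$\mathbb P(\Xi_j=x)\ge(c\sigma^{-K})^r(\sigma^K)^{r-1}\ge ca_j^{-K}\exp(-C\|z\|^2/a_j^2).\tag{11}$$

Let $Z_0$ have independent Poisson$(\lambda_0)$ coordinates, with $\lambda_0=\epsilon a_j^2$. Shift it by an integer vector $z_0$ so that its mean is within 1 of $j\bar y$ in each coordinate. By Stirling's formula, on the same range of $x$,
$$\mathbb P(z_0+Z_0=x)\le C_\epsilon a_j^{-K}\exp\big(-\|z\|^2/(8\epsilon a_j^2)\big).$$
Fix $\epsilon$ small. By (11), $P_\circ^{*j}$ dominates a constant multiple of the law of $z_0+Z_0$ conditioned on that range. The conditioning changes the latter law by at most $Ce^{-c\log^2j}$ in total variation.

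Take $j=\lfloor\sqrt D\rfloor$. A first splitting extracts at least $cD$ summands with law $P_\circ$, which we arrange in blocks of size $j$. A second splitting extracts at least $c\sqrt D$ conditioned Poisson vectors. We then remove the conditioning and absorb the shifts into $R$. The total error is at most
$$e^{-cD}+e^{-c\sqrt D}+C\sqrt D\,e^{-c\log^2D}\le D^{-10},$$
and $\lambda\ge c\sqrt D\,a_j^2\ge ca^2$. ∎

### A.3 Proof of Proposition 1

**The case $\iota<2$.** Here $J_D\asymp1$ and we are in case (a). Reveal all the lengths. Their law does not depend on $t$, so it suffices to bound the expected conditional Fisher information. Relabel so that $N_1$ is the largest length. Put $R=S-Y_1$, $T'=\sum_{d\ge2}N_d$ and $V=\sum_{d\le D}N_d^2$.

Given a function $f$, let $h(x)$ be the projection on $\mathcal H$ of the vector $(\mathbb Ef(x+Y_1+e_w))_w$. By (9),
$$\|h(x)\|^2\le CN_1^{-2}\,\mathbb Ef(x+Y^{(N_1+1)})^2.\tag{12}$$
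Apply (8) to each document $d\ge2$, and use the identity
$$j\,\mathbb P(Y^{(j-1)}=y-e_1\mid\pi)=\frac{y_1}{\pi_1}\,\mathbb P(Y^{(j)}=y\mid\pi).$$
Writing $Y_{d1}$ and $R_1$ for counts of letter 1, we obtain
$$\partial_t\mathbb Ef(S)=\mathbb E[\zeta(Y_1)f(S)]+\mathbb E[G\cdot h(R-e_1)],\qquad G=\sum_{d\ge2}\frac{Y_{d1}}{\pi_{d1}}\dot\pi_d .$$
The first term is at most $C\|f(S)\|_2$ in absolute value, by Lemma A.1(ii). Since $G=0$ when $R_1=0$, the square of the second term is at most
$$\mathbb E\Big[\|G\|^2\frac{T'}{R_1\vee1}\Big]\;\mathbb E\Big[\frac{R_1}{T'}\|h(R-e_1)\|^2\Big].\tag{13}$$

The summands of $G$ are independent, centered and bounded by $CN_d$, so $\mathbb E\|G\|^4\le CV^2$. The count $R_1$ stochastically dominates a Binomial$(T',c)$ variable, so $\mathbb E(T'/(R_1\vee1))^2\le C$. The first factor in (13) is therefore at most $CV$.

Let $R^-$ be $R$ with one uniformly chosen letter deleted. The second factor in (13) is at most $\mathbb E\|h(R^-)\|^2$. By (12), this is at most $CN_1^{-2}\mathbb Ef(R^-+Y^{(N_1+1)})^2$.

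To compare with $S$, condition on all the $\pi_d$, the deleted position, $R^-$ and $Y_1$. Both $R^-+Y^{(N_1+1)}$ and $S$ then equal $R^-+Y_1$ plus one further letter. In both cases each value of that letter has probability in $[c,1]$. Hence the second factor is at most $CN_1^{-2}\mathbb Ef(S)^2$.

Taking $f$ to be the conditional score shows that the conditional Fisher information is at most $CV/\max_dN_d^2$. Return to the original labels and put $N_*=\max_{d\ge2}N_d$. At most one document is strictly longer than all the others, so (1) gives
$$\mathbb E\frac{V}{\max_dN_d^2}\le1+D\,\mathbb E\Big[\frac{N_1^2}{N_*^2};N_1\le N_*\Big]\le1+CD\,\mathbb E\bar F(N_*)\le1+C .$$
The last step uses $\mathbb E\bar F(N_*)=\mathbb P(N_1>N_*)\le1/D$.

**The case $\iota\ge2$: short documents.** Let $v=\gamma u$, for a small constant $\gamma$ chosen below. Split $\rho=\rho_1+\rho_2$, where
$$\rho_1=\mathbb E\Big[\sum_d\zeta(Y_d)1_{\{N_d\le v\}}\,\Big|\,S\Big].$$
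We show that $\|\rho_1\|_2^2\le CJ_D$ for every $\alpha$.

Write $\rho_1=f(\sum_d\tilde Y_d)$, with $f=0$ off the support. Lemma A.1 gives $|f|\le CD^2$. With $Z,R$ from Lemma A.2, put $g(y)=\mathbb Ef(y+Z+R)$. Exchangeability and Lemma A.2 give
$$\|\rho_1\|_2^2=D\,\mathbb E[\zeta(Y)g(\tilde Y);N\le v]+O(D^{-6}).\tag{14}$$

Let $\Delta^j$ denote forward differences, with multi-index $j\in\mathbb N^K$. Newton's formula reads $g(y)=\sum_j(y)_j\Delta^jg(0)/j!$. Parseval's identity for the Charlier polynomials [14] states that
$$\mathbb Eg_0(Z)^2=\sum_j\frac{\lambda^{|j|}}{j!}\big(\mathbb E\Delta^jg_0(Z)\big)^2$$
for bounded $g_0$. Applying it to $g_0(z)=\mathbb Ef(z+R)$ gives
$$\sum_j\frac{\lambda^{|j|}}{j!}\big(\Delta^jg(0)\big)^2\le\mathbb Ef(Z+R)^2\le C\|\rho_1\|_2^2+CD^{-6}.\tag{15}$$
The last inequality uses Lemma A.2 and $\mathbb P(\tilde Y_1=0)\ge c$.

Put $\beta_j=\mathbb E[\zeta(Y)(\tilde Y)_j;N\le v]$ and $\nu_r=\mathbb E[N^r;N\le v]$. Lemma A.1(i) gives $\beta_j=0$ for $|j|\le2$. Changing a letter from 1 to $w$ changes $(\tilde Y)_j$ by at most $j_wN^{|j|-1}$. Since $\mathbf 1'\dot\pi=0$, formula (8) then gives $|\beta_j|\le C|j|\nu_{|j|}$.

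By (14), (15) and Cauchy–Schwarz, $\|\rho_1\|_2^2\le C(\Theta+D^{-6})$, where
$$\Theta=D^2\sum_j\frac{\beta_j^2}{j!\lambda^{|j|}}\le CD^2\sum_{r\ge3}\frac{r^2K^r\nu_r^2}{r!\lambda^r}\le C\frac{D^2\nu_3^2}{a^6}+C\frac{D^2\nu_4^2}{a^8}e^{C\gamma^2\ell}.$$
Here we used $\nu_r\le v^{r-4}\nu_4$ for $r\ge4$, and $v^2/\lambda\le C\gamma^2\ell$. The constant in the exponent does not depend on $\gamma$. The moment bounds of Section 3.1 yield
$$\Theta\le\begin{cases}C\ell^2(\log D)^{-2+C\gamma^2},&\iota=2,\\ D^{-1+(3-\iota)_++o(1)}+D^{2-\iota+C\gamma^2+o(1)},&2<\iota<4,\\ CD^{-1}+D^{-2+C\gamma^2+o(1)},&\iota\ge4.\end{cases}$$
In these three cases $J_D$ is, respectively, of order $1/(\ell\log D)$, equal to $D^{1-\iota/2+o(1)}$, and at least $1/D$. So $\Theta\le CJ_D$ once $\gamma$ is small enough.

**Long documents in case (a).** The variables $\zeta(Y_d)1_{\{N_d>v\}}$ are independent and centered. Lemma A.1(ii) gives
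$$\|\rho_2\|_2^2\le D\,\mathbb E[\zeta^2;N>v]\le CD\bar F(u).$$

**Long documents in case (b).** A letter $X$ drawn from $\pi$ has score $\dot\pi_X/\pi_X$. The variable $\rho_2$ is the conditional expectation, given $S$, of the sum of these scores over all letters in documents longer than $v$. Reveal all the lengths and proportions, which can only increase the $L^2$ norm. There are then at least $D$ independent letters.

Fix one letter $X$. Each of the others can be generated as a uniform letter with probability $c$, and from a residual law otherwise. Reveal the number $L$ of uniform letters and the values of the remaining ones. The total is then equivalent to
$$\Upsilon=e_X+\text{Multinomial}(L,\mathbf 1/K).$$
Since $\mathbb P(X=w\mid\Upsilon)\propto\pi_w\Upsilon_w$, the conditional mean of the score of $X$ is $(\dot\pi\cdot\Upsilon)/(\pi\cdot\Upsilon)$. The denominator is at least $c(L+1)$. Given $L$, the numerator has second moment at most $C(L+1)$, because $\mathbf 1'\dot\pi=0$. The squared $L^2$ norm is therefore at most $C\,\mathbb E(L+1)^{-1}\le C/D$.

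Minkowski's inequality over the letters, followed by (1), gives
$$\|\rho_2\|_2^2\le\frac CD\,\mathbb E\Big(\sum_dN_d1_{\{N_d>v\}}\Big)^2\le Cu^2\bar F(u)\big(1+D\bar F(u)\big)\le CD\bar F(u)\log D .$$
This completes the proof. ∎

### A.4 Proof of Theorem 2

The columns of $\Phi_0$ are distinct, and the vectors $\Phi_0A(e_k-\bar\alpha)$ are not all zero. After shrinking $t_0$, we therefore have $\Phi_t\in\mathcal U$ and $\mathcal L(\Phi_t,\Phi_0)\ge c|t|$ for $|t|\le t_0$.

Let $P_t$ be the law of one total. Proposition 1 and Cauchy–Schwarz give
$$\sum_s\big(\sqrt{P_t(s)}-\sqrt{P_0(s)}\big)^2\le Ct^2J .$$
Squared Hellinger distance is subadditive over products, so $P_t^{\otimes n}$ and $P_0^{\otimes n}$ are within $C|t|\sqrt{nJ}$ in total variation. Take $t=c\min\{1,(nJ)^{-1/2}\}$, with $c$ small enough that this distance is at most $1/2$. Le Cam's two-point inequality gives the claim. ∎

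### A.5 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Condition on the ordered lengths and put $\xi_j=e_{X_j}-M$. For $r\le3$, a tuple of positions that meets two documents meets some document exactly once, so its expected contribution is zero. Each of the $H_r$ tuples within a single document contributes $\Gamma_r$.

Let $\xi=\sum_j\xi_j$. This is a sum over documents of independent centered vectors with norms at most $\sqrt2N_d$. Symmetrization and the Kahane–Khintchine inequality give $\mathbb E\|\xi\|^6\le CV^3$. The bound on $Q_r$ follows from $T\le V$ and
$$Q_2=\xi^{\otimes2}-\sum_j\xi_j^{\otimes2},\qquad Q_3=\xi^{\otimes3}-3\operatorname{Sym}\Big(\xi\otimes\sum_j\xi_j^{\otimes2}\Big)+2\sum_j\xi_j^{\otimes3}.$$

Given $\mathcal N$, the variable $\chi$ is the sum of $D$ values sampled without replacement from the numbers $x_d=N_d-\bar N$. Hence
$$\mathbb E[\chi^2\mid\mathcal N]=\frac{D(m-D)}{(m)_2}\sum_dx_d^2,\qquad \mathbb E[\chi^3\mid\mathcal N]=\frac{D(m-D)(m-2D)}{(m)_3}\sum_dx_d^3 .$$
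So $\mathbb E[B_r\mid\mathcal N]=\sum_dx_d^r$. Expanding $(N_d)_r$ about $\bar N$ gives $\mathbb E[\hat H_r\mid\mathcal N]=H_r$.

Convex moments under sampling without replacement are bounded by those under sampling with replacement [12, Theorem 4]. With Rosenthal's inequality, this gives $\mathbb E[\chi^6\mid\mathcal N]\le CV^3$. Since $1\le\bar N\le\sqrt{V/m}$, the bound on $\hat H_r$ follows. ∎

*Proof of Lemma 2.* Put $v_k=(\alpha_0+1)^{-1/2}(\Gamma_2^+)^{1/2}(\phi_k-M)$. By (5), $\sum_k\bar\alpha_kv_k=0$, and $\sum_k\bar\alpha_kv_kv_k'$ is the identity on the $(K-1)$-dimensional range of $\Gamma_2$. The $K$ vectors $\sqrt{\bar\alpha_k}(1,v_k)$ are therefore orthonormal. This means that $\langle v_j,v_k\rangle=1_{\{j=k\}}/\bar\alpha_k-1$.

The whitened third moment is $c_0\sum_k\bar\alpha_kv_k^{\otimes3}$, where $c_0^2=4(\alpha_0+1)/(\alpha_0+2)^2$. Its squared Frobenius norm is $c_0^2(\sum_k\bar\alpha_k^{-1}-3K+2)$. Its contraction over two indices is $c_0\sum_kv_k$, with squared norm $c_0^2(\sum_k\bar\alpha_k^{-1}-K^2)$. The difference is $c_0^2(K-1)(K-2)$. ∎

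### A.6 Document lengths in the selected pools

Consider one pool, and let $\mu=m\,\mathbb E[N;N\le a]$. With $\vartheta$ an independent uniform variable, define $U$ on the event $\{T=x\}$ by
$$U=\mathbb P(T>x)+\vartheta\,\mathbb P(T=x).$$
Then $U$ is uniform. Ranking pools by increasing $U$ is the same as ranking them by decreasing $T$ with random tie-breaking. For $0<q\le1/4$, define the outer and inner windows
$$O=\{q/2<U\le3q\},\qquad I=\{5q/4<U\le7q/4\}.$$

**Lemma A.3.** *Consider two settings.*

*(i) Let $1/5\le q\le1/4$ and $s=a$. Put $\omega_1=\mu+a$ and $\omega_2=a^2$. Put $\omega_3=a^3$ if $\iota<2$, and $\omega_3=D$ otherwise.*

*(ii) Let $2\le\iota\le4$ and $\beta/2\le q/(D\bar F(u))\le\beta$, where $\beta$ is a sufficiently small constant. Put $s=u$ and $\omega_3=u^3$.*

*In both settings, $T\le C(\mu+a)$ almost surely on $O$, and $\mathbb E[V^3;O]\le Cqs^6$. Moreover, $\mathbb P(I,\ H_r\ge c\omega_r)\ge q/4$ for each listed $r$.*

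*Proof.* By (2), the sum of the lengths that are at most $a$ has mean $\mu$ and variance at most $Ca^2$. The number of longer documents is $O_p(1)$, and the longest has length $O_p(a)$. Thus $T=\mu+O_p(a)$.

We also record a tilting bound. Let $\tilde{\mathbb P}$ be the law under which the lengths are independent, with distribution proportional to $e^{-x/s}F(dx)$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\geq0$, together with (2), gives $\mathbb Ee^{-(T-\mu)/s}\le C$. Hence, for every nonnegative function $g$ of the lengths and fixed $L$ and $j$,
$$\mathbb E[g;T\le\mu+Ls]\le C_L\tilde{\mathbb E}g,\qquad \tilde{\mathbb E}N^j\le C_j\,\mathbb E\min(N,s)^j.\tag{16}$$

*Setting (i).* Since $T=\mu+O_p(a)$ and $q\ge1/5$, we have $T\le\mu+Ca$ on $O$. By (2) and (16), $m\tilde{\mathbb E}N^j\le Ca^j$ for $j=2,4,6$. Expanding $V^3$ gives $\mathbb E[V^3;O]\le Ca^6$.

As $\mathbb P(I)=q/2\ge1/10$, it remains to show that $H_r\ge c\omega_r$ with probability at least $0.99$.

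If $\iota<2$, then $\max_dN_d\ge ca$ with probability close to one when $c$ is small. This handles $r=2,3$. It also gives $T\ge\max(\mu-Ca,ca)\ge c(\mu+a)$.

If $\iota\ge2$, then $T\ge m\ge c(\mu+a)$. Both $H_2$ and $H_3$ are at least the number of documents with three or more words, which has order $D$. This leaves only $H_2$ at $\iota=2$. In that case $\sum_d(N_d)_21_{\{N_d\le\sqrt D\}}$ has mean of order $D\log D$ and variance $O(D^2)$, so Chebyshev's inequality applies.

*Setting (ii).* We first prove a bound of Fuk–Nagaev type. For each fixed $B\ge1$ there is $L(B)$ such that
$$\mathbb P\big(T>\mu+L(B)u,\ \max_dN_d\le Bu\big)\le e^{-2\ell}=o\big(D\bar F(u)\big).\tag{17}$$
Put $N'=N1_{\{N\le Bu\}}$. By (2), $m\mathbb EN'^2\le Ca^2$ and $m\mathbb EN'\le\mu+Ca\le\mu+u$. The moment bounds of Section 3.1 also give $m\mathbb EN'^3\le Ca^3e^{-c_1\ell}$ for some $c_1>0$.

Let $z=\gamma u/a^2$ with $\gamma=c_1/(2B)$. The inequality $e^x\le1+x+x^2/2+x^3e^x/6$ for $x\ge0$ yields
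$$\log\mathbb E\exp\Big(z\sum_d(N_d'-\mathbb EN')\Big)\le C\gamma^2\ell+C\gamma^3\ell^{3/2}e^{(B\gamma-c_1)\ell}\le C\ell .$$
Since $zu=\gamma\ell$, Markov's inequality proves (17) for large $L(B)$.

Next let $L=L(1)$. Consider the event that one document is longer than $(L+1)u$, while the others are at most $u$ and sum to at least $\mu-u$. The condition on the others has probability tending to one, because $a=o(u)$. Therefore
$$\mathbb P(T>\mu+Lu)\ge D\bar F((L+1)u)\ge3q$$
when $\beta$ is small enough. So $T>\mu+Lu$ almost surely on $O$. By (17), $\mathbb P(I,\ \max_dN_d\le u)=o(q)$. On the rest of $I$ we have $H_3\ge u^3/2$, which proves the claim about $H_3$.

Now choose $B$ so that $m\bar F(Bu)\le q/4$. By (17), $\mathbb P(T>\mu+L(B)u)\le q/2$. Hence $T\le\mu+Cu\le C(\mu+a)$ on $O$.

Finally, $\tilde{\mathbb E}V\le Ca^2\le u^2/2$, so
$$V^31_{\{V>u^2\}}\le16(V-\tilde{\mathbb E}V)^4/u^2 .$$
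By (1) and (16),
$$\tilde{\mathbb E}(V-\tilde{\mathbb E}V)^4\le Cm\tilde{\mathbb E}N^8+C(m\tilde{\mathbb E}N^4)^2\le Cu^8D\bar F(u).$$
At $\iota=4$ the last step uses $m\tilde{\mathbb E}N^4\le u^4D^{-1+o(1)}$. Thus (16) gives $\mathbb E[V^3;O]\le3qu^6+Cu^6D\bar F(u)\le Cqu^6$. ∎

### A.7 Proofs of Theorems 3 and 1

*Proof of Theorem 3.* All $O_p$ bounds below are uniform over $\mathcal P_\kappa$ and $W$, for large $D$ and large $nJ_D$.

Let $k$ be $k_0$ or $k_1$, and put $q=k/n'$ and $\mathcal I=\mathcal I(k)$. Lemma A.3 applies in setting (i) for $k_0$, and in setting (ii) for $k_1$ in the extreme case. Chebyshev's inequality for binomial counts shows that, with probability $1-O(1/k)$, the set $\mathcal I$ contains every pool satisfying $I$ and only pools satisfying $O$. With probability $1-O(1/k)$, at least $k/8$ pools also satisfy both $I$ and $H_r\ge c\omega_r$. Hence, by Lemma A.3 and Hölder's inequality,
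$$\sum_{i\in\mathcal I}H_{r,i}\ge ck\omega_r,\qquad \sum_{i\in\mathcal I}V_i^{j/2}=O_p(ks^j)\quad(1\le j\le6).\tag{18}$$

Condition on all the multisets $\mathcal N_i$ and the tie-breaking variables. This fixes $\mathcal I$ and leaves the pools independent. Lemma 1 and (18) give
$$\sum_{i\in\mathcal I}\big(Q_{r,i}(M)-H_{r,i}\Gamma_r\big)=O_p(\sqrt k\,s^r),\qquad \sum_{i\in\mathcal I}(\hat H_{r,i}-H_{r,i})=O_p(\sqrt k\,s^r).\tag{19}$$
The first bound holds for $r=1,2,3$, and the second for $r=2,3$. Taking $r=1$ and $k=k_0$ shows that
$$\|\hat M-M\|=O_p\Big(\frac{a}{\sqrt n\,(\mu+a)}\Big).$$
So $T_i\|\hat M-M\|=O_p(a/\sqrt n)$, uniformly over both selected sets.

Expanding the tensor products, with $Q_0=1$, gives
$$\|Q_r(\hat M)-Q_r(M)\|_F\le\sum_{j<r}\binom rj\big(T\|\hat M-M\|\big)^{r-j}\|Q_j(M)\|_F .$$
By Lemma 1 and (18), the sum of this bound over $\mathcal I$ is $O_p(ks^r/\sqrt n)$, which is $O_p(\sqrt k\,s^r)$. Combining it with (4), (18) and (19), we obtain
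$$\|\hat\Gamma_r-\Gamma_r\|_F=O_p\Big(\frac{s^r}{\sqrt k\,\omega_r}\Big),$$
provided that this ratio is small.

For $r=2$ the ratio has order $n^{-1/2}$. For $r=3$ there are three cases:

- if $\iota<2$, it has order $n^{-1/2}$;
- in the extreme case, it equals $k_1^{-1/2}$;
- otherwise $\iota\ge4$ and $J_D\le2/D$, and it has order $\sqrt{D/n}$.

In every case it has order $(nJ_D)^{-1/2}$.

On $\mathcal P_\kappa$, the matrix $\Gamma_2$ has rank $K-1$, and its nonzero eigenvalues lie in $[c,2]$. Standard perturbation bounds for a separated part of the spectrum give $\|\hat B-\Gamma_2^+\|_F\le C\|\hat\Gamma_2-\Gamma_2\|_F$ when the right side is small. The map sk is Lipschitz on bounded sets in the Frobenius norm. Since $K\ge3$, the right side of (7) has derivative bounded away from zero on $[K\kappa,K/\kappa]$. Therefore $\hat\alpha_0$ and both estimates in (6) have error $O_p((nJ_D)^{-1/2})$.

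It remains to use the perturbation guarantee for Step 3. We take it from [2, Theorem 5.1], in the form given in [8, Lemma A.5], specialized to $\mathcal P_\kappa$:

> There are $\epsilon_0,C$, depending only on $K$ and $\kappa$, with the following property. Suppose that symmetric inputs lie within $\epsilon\le\epsilon_0$, in operator norm, of the left sides of (6). With at least $C\log(2/\delta)$ restarts and $C\log(2/\epsilon)$ iterations, the recovered topics are within $C\epsilon$ of the true ones, after reordering, with probability at least $1-\delta$.

Projection to the simplex does not increase the error. Taking $\epsilon$ to be a large multiple of $(nJ_D)^{-1/2}$ proves the theorem. ∎

*Proof of Theorem 1.* The upper bound follows from Theorem 3 when $nJ_D\ge C$. Otherwise it is trivial, since $\mathcal L\le\sqrt2$.

For the lower bound, take $\alpha_k=3$ and $\phi_k=\frac12e_k+\frac1{2W}\mathbf 1$. This matrix has positive entries and smallest singular value at least $1/2$. So it has a neighborhood contained in $\mathcal P_\kappa$, and Theorem 2(a) applies. ∎

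## References

[1] A. Anandkumar, D. P. Foster, D. Hsu, S. M. Kakade and Y.-K. Liu. A spectral algorithm for latent Dirichlet allocation. *Algorithmica* 72, 2015.

[2] A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade and M. Telgarsky. Tensor decompositions for learning latent variable models. *J. Mach. Learn. Res.* 15, 2014.

[3] J. Anderson, N. Goyal, A. Nandi and L. Rademacher. Heavy-tailed independent component analysis. *FOCS*, 2015.

[4] L. E. Baum and M. Katz. Convergence rates in the law of large numbers. *Trans. Amer. Math. Soc.* 120, 1965.

[5] X. Bing, F. Bunea and M. Wegkamp. A fast algorithm with minimax optimal guarantees for topic models with an unknown number of topics. *Bernoulli* 26, 2020.

[6] S. G. Bobkov, G. P. Chistyakov and F. Götze. Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem. *Ann. Probab.* 41, 2013.

[7] B. Buchmann and R. Grübel. Decompounding: an estimation problem for Poisson random sums. *Ann. Statist.* 31, 2003.

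[8] D. Cirkovic and T. Wang. Efficient topic model estimation under heavy-tailed document lengths. arXiv:2607.24641, 2026.

[9] D. Do, S. Chakraborty, J. Terhorst and X. Nguyen. Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441, 2025.

[10] C. Duval. When is it no longer possible to estimate a compound Poisson process? *Electron. J. Stat.* 8, 2014.

[11] C. Duval and M. Hoffmann. Statistical inference across time scales. *Electron. J. Stat.* 5, 2011.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[13] Z. T. Ke and M. Wang. Using SVD for topic modeling. *J. Amer. Statist. Assoc.* 119, 2024.

[14] G. Last and M. D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields* 150, 2011.

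[15] K. V. Mardia. Measures of multivariate skewness and kurtosis with applications. *Biometrika* 57, 1970.

[16] T. F. Móri, V. K. Rohatgi and G. J. Székely. On multivariate skewness and kurtosis. *Theory Probab. Appl.* 38, 1993.

[17] M. H. Neumann and M. Reiß. Nonparametric estimation for Lévy processes from low-frequency observations. *Bernoulli* 15, 2009.

[18] V. Nguyen and N. Ho. The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741, 2026.

[19] X. Nguyen. Posterior contraction of the population polytope in finite admixture models. *Bernoulli* 21, 2015.

[20] S. I. Resnick. *Heavy-Tail Phenomena*. Springer, 2007.

[21] E. L. Rvačeva. On domains of attraction of multi-dimensional distributions. *Selected Transl. Math. Statist. Probab.* 2, 1962.

[22] J. W. Tukey. Some sampling simplified. *J. Amer. Statist. Assoc.* 45, 1950.

[23] Y. Wang. Convergence rates of latent topic models under relaxed identifiability conditions. *Electron. J. Stat.* 13, 2019.

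[24] Y. Wu and P. Yang. Polynomial methods in statistical inference: theory and practice. *Found. Trends Commun. Inf. Theory* 17, 2020.
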